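# Minimax Performance Limits for Nearly Identical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a small model error stays harmless in minimax multiple-model estimation. The candidate models share their disturbance weights and lie within distance $\epsilon$ of a detectable nominal system. We study the smallest achievable gain from disturbances to the state prediction error at time $N$.

Suppose first that the nominal system has no poles on the unit circle, and that the uncertainty is a Euclidean ball of perturbations that each alter every unstable output mode to first order. We give a formula for the gain whose error vanishes with $\epsilon$, uniformly in $N$.

Suppose next that all entries of the state matrix are uncertain and that the output matrix is known and injective. For arbitrary poles, we show that the gain follows a staircase determined by the Jordan form. The $k$th largest block of an unstable eigenvalue $\lambda$ starts to count at $N\approx k\log(1/\epsilon)/\log|\lambda|$. In both settings, two models already attain the worst case asymptotically.

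## 1 Introduction

A multiple-model estimator reconstructs the state of a system whose parameters are only known to lie in a given set. Kjellqvist [1] measures the difficulty of this task by the optimal performance level $\gamma_N^\star$, the smallest gain from disturbance energy to the error at time $N$ that any estimator can guarantee. For a single model, the Kalman filter attains this level.

It is tempting to think that models which nearly coincide can be treated as one. At a fixed horizon this is true. An unstable mode, however, amplifies a parameter error exponentially, and it reveals the error to the estimator at the same rate. We ask how these two effects balance: *when does the level of nearly identical models leave the Kalman level, and where does it go?*

### 1.1 Contributions

Theorem 1 treats structured uncertainty with partial measurements. For a nominal system without poles on the unit circle, and under a first-order distinguishability assumption, it determines $\gamma_N^\star$ up to an error that vanishes with $\epsilon$ uniformly in $N$. The formula involves only the nominal Riccati equation and linear matrix equations.

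Theorem 2 treats unstructured uncertainty in the state matrix, where that assumption typically fails and higher-order effects appear. For a known injective output matrix, it gives the limiting level at all but finitely many values of $\lim \epsilon^{-1/N}$. The main tool is an approximate Cayley–Hamilton theorem, Lemma 3. For a non-injective output matrix, it gives the threshold and the rate of exponential growth.

The lower bounds hold for all estimators, linear or not. The upper bounds come from explicit estimators.

### 1.2 Background

Multiple-model estimation goes back to Magill [3], and the minimax interpretation of the Kalman filter to Krener [4]. The closest work is that of Kjellqvist and Rantzer [2], who construct the optimal estimator for a finite set, and of Kjellqvist [1], who brackets its level by Riccati recursions for pairs of models. Those tests are run numerically for a given set and horizon. They do not describe what happens as the models merge.

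Related effects are known for stochastic autoregressions. With explosive roots, the leverage of the last observation in least squares does not vanish, and its limit involves the product of those roots [5, 6]. That product is also the last step of our staircase, and it is familiar from control over noisy channels [7]. Explosive roots with several Jordan blocks make least squares inconsistent [8, 9]. Cramér–Rao and van Trees bounds for identifying the state matrix are given in [10]. These results concern random noise and do not give the transition in $\epsilon$ and $N$ studied here.

Our estimators borrow three ideas: the sensitivity equations of the extended Kalman filter [11], regularization as a method of optimal recovery [12], and the cancellation of modes by a fitted polynomial [13].

### 1.3 Outline

Section 2 fixes notation and Section 3 states the problem and the results. Section 4 evaluates the formulas in examples, and Section 5 concludes. All proofs are in the appendix.

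## 2 Notation

We write $|x|_A^2=x^\top Ax$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $\ell_2$-norm of a sequence. The largest eigenvalue of a symmetric matrix is $\lambda_{\max}$, the spectral radius is $\operatorname{sr}$, and $q$ is the forward shift. An eigenvalue is *unstable* if its modulus exceeds one. The *real spectral subspaces* of a real matrix are the real invariant subspaces belonging to its conjugate pairs $\{\lambda,\bar\lambda\}$.

Positive constants $c,C$ and the symbols $O(\cdot)$, $o(\cdot)$ are uniform in the true model and the disturbances. The constants do not depend on $\epsilon$ or $N$.

## 3 Performance limits for nearly identical models

### 3.1 Problem statement

Consider
$$
x_{t+1}=Fx_t+w_t,\qquad y_t=Hx_t+v_t,\qquad 0\le t<N,
$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The pair $(F,H)$ is fixed and belongs to a known set $\mathcal M$ of detectable pairs. All models share the weights $Q,R\succ0$. Each model has a stabilizing solution $P\succ0$ of
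$$
P=Q+FPF^\top-K\tilde RK^\top,\qquad \tilde R=R+HPH^\top,\qquad K=FPH^\top\tilde R^{-1},
$$
and this solution depends smoothly on $(F,H)$ [14]. The energy of a trajectory is
$$
E=|x_0|^2_{P^{-1}}+\sum_{t=0}^{N-1}\Big(|w_t|^2_{Q^{-1}}+|v_t|^2_{R^{-1}}\Big).
$$
The level $\gamma_N^\star(\mathcal M)$ is the infimum of all $\gamma$ for which some map $\mu$ satisfies
$$
|x_N-\mu(y_0,\dots,y_{N-1})|\le\gamma\sqrt E
$$
for all models and trajectories. We put $\gamma_\infty^\star=\sup_N\gamma_N^\star$.

**Remark 1.** For finite sets this is the level of [1], with the initial weight read as $P^{-1}$, as in the recursions there. That definition allows prior means and an additive constant. The means can be removed at an arbitrarily small cost in $\gamma$. The constant is removed by replacing $\mu(y)$ with a limit point of $\mu(sy)/s$ as $s\to\infty$.

### 3.2 Forward recursions

The Kalman filter of a model is
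$$
\breve x_{t+1}=F\breve x_t+K\nu_t,\qquad \nu_t=y_t-H\breve x_t,\qquad \breve x_0=0 .
$$

**Proposition 1** ([2, Lemma 4]). *The least energy of a trajectory of $(F,H)$ with prescribed outputs and prescribed terminal state $x_N$ is*
$$
|x_N-\breve x_N|^2_{P^{-1}}+\sum_{t=0}^{N-1}|\nu_t|^2_{\tilde R^{-1}} .
$$

Hence a single model has the *Kalman level* $\gamma_N^{\star2}=\lambda_{\max}(P)$. Prefixing a zero output does not change the expression above, so $\gamma_N^\star(\mathcal M)$ is nondecreasing in $N$.

From now on, $(F_0,H_0)$ is a detectable nominal model. The matrices $P$, $K$, $\tilde R$ and $A=F_0-KH_0$ refer to it unless they carry an index.

### 3.3 Structured uncertainty

Let $\mathcal D\neq\{0\}$ be a linear space of perturbations $D=(D_F,D_H)$ with a Euclidean norm $|D|$, and let
$$
\mathcal D_\epsilon=\{(F_0,H_0)+D:\ D\in\mathcal D,\ |D|\le\epsilon\}.
$$
Describe the unstable part of $F_0$ by real matrices $U,V,\Lambda$ with $F_0U=U\Lambda$, $VF_0=\Lambda V$ and $VU=I$. Define $X_D$, $Y_D$, $W_D$ and $\Sigma$ by
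$$
X_D\Lambda=AX_D+(D_F-KD_H)U,\qquad Y_D=H_0X_D+D_HU, \tag{1}
$$
$$
W_D=\sum_{j\ge1}(Y_D\Lambda^{-j})^\top\tilde R^{-1}(Y_D\Lambda^{-j}),\qquad
\Sigma=\sum_{j\ge1}(\Lambda^{-j}VK)\tilde R(\Lambda^{-j}VK)^\top .
$$
The matrices $X_D$ and $Y_D$ describe how a perturbation, driven by the unstable modes, affects the filter error and the innovations. The Gramian $\Sigma$ measures how cheaply those modes can be excited. It is positive definite because $(F_0,K)$ is stabilizable.

**Assumption 1.** $F_0$ has no eigenvalue on the unit circle, and $W_D\succ0$ for every nonzero $D\in\mathcal D$.

By the Hautus test, $W_D$ is singular exactly when some unstable eigenpair $(\lambda,g)$ of $F_0$ and some vector $\xi$ satisfy
$$
(\lambda I-F_0)\xi=D_Fg,\qquad H_0\xi+D_Hg=0 .
$$
In that case the perturbed model reproduces the output $\lambda^tH_0g$ to first order. In particular, $W_D\succ0$ if the unstable eigenvalues are simple and $D$ moves each of them to first order.

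**Theorem 1** (Structured uncertainty). *Under Assumption 1, let $S=\epsilon^2\Lambda^N\Sigma(\Lambda^N)^\top$ and*
$$
\Gamma(\epsilon,N)=\max_{D\in\mathcal D,\ |D|=1}\lambda_{\max}\Big(P+X_D\big(W_D+S^{-1}\big)^{-1}X_D^\top\Big).
$$
*Then*
$$
\lim_{\epsilon\to0}\ \sup_{N\ge1}\ \big|\gamma_N^\star(\mathcal D_\epsilon)^2-\Gamma(\epsilon,N)\big|=0 .
$$
*The same holds with $\mathcal D_\epsilon$ replaced by the two models $(F_0,H_0)\pm\epsilon D$, where $D$ attains the maximum.*

If $F_0$ is stable, the second term is absent and the Kalman level persists at all horizons. In general, uniformity in $N$ gives
$$
\lim_{\epsilon\to0}\gamma^\star_\infty(\mathcal D_\epsilon)^2=\max_{|D|=1}\lambda_{\max}\big(P+X_DW_D^{-1}X_D^\top\big).
$$

**Remark 2.** Taking determinants in $\Lambda^\top W_D\Lambda=W_D+Y_D^\top\tilde R^{-1}Y_D$ shows that, when $D_H=0$,
$$
\det\big(R+H_0(P+X_DW_D^{-1}X_D^\top)H_0^\top\big)=(\det\Lambda)^2\det\tilde R .
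$$
The direction $D$ decides where the additional error goes, but it cannot change this determinant.

### 3.4 Unstructured uncertainty

Now let $H_0$ be known and let
$$
\mathcal F_\epsilon=\{(F,H_0):\ \|F-F_0\|\le\epsilon\}.
$$
Let $\psi_1,\psi_2,\dots$ be the invariant factors of $F_0$, ordered so that $\psi_{k+1}$ divides $\psi_k$. The multiplicity of $\lambda$ in $\psi_k$ is the size of the $k$th largest Jordan block of $\lambda$. For $\rho\ge1$ define, counting roots with multiplicity,
$$
\mathfrak m_-(\rho)=\prod_{k\ge1}\ \prod_{\psi_k(\lambda)=0,\ |\lambda|>\rho^k}|\lambda| .
$$
Define $\mathfrak m_+(\rho)$ in the same way with $|\lambda|\ge\rho^k$. The two agree at $\rho=1$, and they differ for at most $n$ values of $\rho$.

**Theorem 2** (Unstructured uncertainty). *Let $\epsilon\to0$ and $N\to\infty$ with $\epsilon^{-1/N}\to\rho\in[1,\infty)$, and write $\gamma=\gamma_N^\star(\mathcal F_\epsilon)$.*

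*(a) Suppose that $H_0$ is injective, and put $R'=(H_0^\top R^{-1}H_0)^{-1}$. Then*
$$
\lambda_{\max}\big(\mathfrak m_-(\rho)^2(P+R')-R'\big)\le\liminf\gamma^2\le\limsup\gamma^2\le\lambda_{\max}\big(\mathfrak m_+(\rho)^2(P+R')-R'\big).
$$

*(b) Suppose that $H_0$ is not injective. If $\rho>\operatorname{sr}(F_0)$, then $\gamma^2\to\lambda_{\max}(P)$. If $\rho<\operatorname{sr}(F_0)$, then $\gamma^{1/N}\to\operatorname{sr}(F_0)/\rho$.*

*All the lower bounds hold already for suitable subsets of $\mathcal F_\epsilon$ with at most two models.*

In part (a), the $k$th largest block of $\lambda$ counts once $\epsilon^k|\lambda|^N$ is exponentially large, and it does not count while this quantity is exponentially small. The infinite horizon corresponds to $\rho=1$, since by monotonicity $N$ may be taken to grow arbitrarily fast.

## 4 Examples

In these examples the weights $Q$ and $R$ are identity matrices.

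**Two scalar models.** Let $|a|>1$, and consider the two models $(a,1)\pm\epsilon(1,h)$. Equation (1) gives $X_D=(1-Kh)/K$ and $Y_D=1/K$. By Theorem 1, uniformly in $N$,
$$
\gamma_N^{\star2}=P+(1-Kh)^2(a^2-1)(P+1)\,\frac{\epsilon^2a^{2N}}{(a^2-1)^2+\epsilon^2a^{2N}}+o(1),
$$
where $P=\big(a^2+\sqrt{a^4+4}\big)/2$.

The transition is a logistic curve in $N$. Shrinking $\epsilon$ postpones it but changes neither its height nor its width. For $h=0$, the level rises from $1.33$ to $1.54$ when $a=1.1$, and from $2.06$ to $4.47$ when $a=2$. Varying $h$ produces every final level from the Kalman level upwards.

**Equal poles, different staircases.** Let $n=3$, $H_0=I$ and $N\sim\tau\log_2(1/\epsilon)$. The table lists $\mathfrak m_\pm$ for three matrices whose only eigenvalue is $2$.

| Jordan block sizes | $0<\tau<1$ | $1<\tau<2$ | $2<\tau<3$ | $\tau>3$ |
|---|---|---|---|---|
| 3 | 1 | 8 | 8 | 8 |
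| 2, 1 | 1 | 4 | 8 | 8 |
| 1, 1, 1 | 1 | 2 | 4 | 8 |

For $F_0=2I$, the limiting levels are $2.06$, $4.47$, $9.10$ and $18.28$.

More generally, take $F_0=aI_n$ with $a>1$, and let $P$ be as in the scalar example. Then $\gamma_\infty^\star(\mathcal F_\epsilon)^2\ge a^{2n}(P+1)-1$ for every $\epsilon>0$. For $a=1.1$ and $n=50$, the Kalman level is $1.33$, while $\gamma_\infty^\star(\mathcal F_\epsilon)>195$ however small $\epsilon$ is.

## 5 Conclusions

In the settings of Theorems 1 and 2, an error of size $\epsilon$ in an unstable model is harmless for a time of order $\log(1/\epsilon)$. Under Assumption 1, or with a known injective output matrix, the level then moves to a finite value whose limit as $\epsilon\to0$ can exceed the Kalman level by a large factor. The route to that value depends on the Jordan structure as well as on the poles.

These are worst-case statements. The trajectories that attain them grow to at least order $1/\epsilon$ times the size of the disturbance.

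### 5.1 Future Work

Theorem 2 only brackets the level at the steps themselves, and part (b) omits $\rho=\operatorname{sr}(F_0)$. A transition profile like that of Theorem 1 remains to be found for the higher-order steps. Structured families that violate Assumption 1 are also open.

# Appendix

## A Proof of Theorem 1

### A.1 Proof strategy

Early disturbances create a large unstable state. During the last steps, this state turns the parameter error into a linear regression problem. The upper bound solves that problem by ridge regression, with a penalty given by the energy needed to create the state.

All lower bounds in this paper use the triangle inequality in the following form. If two trajectories of models in $\mathcal M$ have the same outputs, then
$$
|x_N-x_N'|\le\gamma_N^\star(\mathcal M)\big(\sqrt E+\sqrt{E'}\big). \tag{2}
$$

It suffices to consider sequences with $\epsilon\to0$ along which $N$ is constant or tends to infinity. For constant $N$ we have $\Gamma\to\lambda_{\max}(P)$. The nominal filter gives the matching upper bound, and any single model gives the lower bound. We therefore assume $N\to\infty$.

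By compactness, $W_D\succeq c|D|^2I$, so $\Gamma$ is bounded. We extend all signals by zero to negative times, except that $w_{-1}=x_0$. Norms of sequences are taken over $t\le N$ for states and over $t<N$ otherwise.

Let $\hat F=F_0+O(\epsilon)$. By Lemma 1, its unstable part is described by matrices $\hat U,\hat V,\hat\Lambda$ within $O(\epsilon)$ of $U,V,\Lambda$. If $\xi_{t+1}=\hat F\xi_t+Ke_t$ and $\xi_0=0$, then
$$
\big\|\big(\xi_t-\hat U\hat\Lambda^{t-N}\hat V\xi_N\big)_{t\le N}\big\|\le C\|e\| . \tag{3}
$$
To see this, solve for the stable part forwards in time and for the unstable part backwards from $N$. Both are convolutions with exponentially decaying kernels.

### A.2 The estimator

For each $(\hat F,\hat H)=(F_0,H_0)+\hat D$ in $\mathcal D_\epsilon$, run the observer with the nominal gain,
$$
\xi_{t+1}=\hat F\xi_t+Ke_t,\qquad e_t=y_t-\hat H\xi_t,\qquad \xi_0=0 .
$$
Select a model that minimizes $\|e\|$. For this model put
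$$
\omega=\sum_{t=0}^{N-1}\hat\Lambda^{-1-t}\hat VKe_t,\qquad z=\hat V\xi_N=\hat\Lambda^N\omega,\qquad z_t=\Lambda^{t-N}z .
$$
Let $D^\circ$ minimize, over $D'\in\mathcal D$,
$$
\sum_{N/2\le t<N}|e_t-Y_{D'}z_t|^2_{\tilde R^{-1}}+\epsilon^{-2}|\omega|^2_{\Sigma^{-1}}\,|\hat D+D'|^2 . \tag{4}
$$
The estimate is $\hat x_N=\xi_N+X_{D^\circ}z$.

### A.3 Upper bound

Write the true model as $(F,H)=(\hat F,\hat H)+D$. Then $|D|\le2\epsilon$ and $|\hat D+D|\le\epsilon$.

The matrix $F-KH=A+O(\epsilon)$ is uniformly stable. Hence the observer of the true model has $\|e\|\le C\sqrt E$, and so does the selected one. By (3), the remainder $r_t=\xi_t-Uz_t$ satisfies
$$
\|r\|\le C(\sqrt E+\epsilon|z|).
$$

*Step 1: linearization.* The error $\tilde x=x-\xi$ satisfies
$$
\tilde x_{t+1}=(F-KH)\tilde x_t+(D_F-KD_H)\xi_t+w_t-Kv_t,\qquad e_t=H\tilde x_t+D_H\xi_t+v_t .
$$
Define $x^0$ and $\nu^0$ by $x^0_{t+1}=Ax^0_t+w_t-Kv_t$ and $\nu^0_t=H_0x^0_t+v_t$. These are the filter error and the innovations of the nominal model under the same disturbances. Thus $\|x^0\|\le C\sqrt E$, and Proposition 1 gives
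$$
|x^0_N|^2_{P^{-1}}+\sum_{t<N}|\nu^0_t|^2_{\tilde R^{-1}}\le(1+C\epsilon)E . \tag{5}
$$
By (1), the square-summable sequence $\delta_t=\tilde x_t-x^0_t-X_Dz_t$ obeys
$$
\begin{aligned}
\delta_{t+1}&=(F-KH)\delta_t+(F-KH-A)(x^0_t+X_Dz_t)+(D_F-KD_H)r_t,\\
e_t-\nu^0_t-Y_Dz_t&=H\delta_t+(H-H_0)(x^0_t+X_Dz_t)+D_Hr_t .
\end{aligned}
$$
Both $\delta$ and the second expression therefore have norm at most $C\epsilon(\sqrt E+|D||z|)$.

Since $\|(Y_Dz_t)_{t<N}\|\ge c|D||z|$, it follows that $c|D||z|\le C\sqrt E+C\epsilon|D||z|$. For small $\epsilon$ we conclude that
$$
|D||z|\le C\sqrt E,\qquad \|\delta\|+\big\|(e_t-\nu_t^0-Y_Dz_t)_{t<N}\big\|\le C\epsilon\sqrt E . \tag{6}
$$

*Step 2: the penalty is covered by the early energy.* On $t<N/2$, the sequence $Y_Dz_t$ has norm $o(1)\sqrt E$ by (6). On $t\ge N/2$, the weights in the definition of $\omega$ have norm $o(1)$. Hence
$$
\omega=\sum_{0\le t<N/2}\Lambda^{-1-t}VK\nu^0_t+o(1)\sqrt E .
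$$
The definition of $\Sigma$ then gives
$$
|\omega|^2_{\Sigma^{-1}}\le\sum_{t<N/2}|\nu^0_t|^2_{\tilde R^{-1}}+o(1)E . \tag{7}
$$

*Step 3: the regression.* Put $\Delta=D-D^\circ$. The minimizer of (4) is given by an orthogonal projection. Therefore the quadratic part of (4), evaluated at $\Delta$, is at most the value of (4) at $D'=D$. By (6), (7) and $|\hat D+D|\le\epsilon$,
$$
\sum_{N/2\le t<N}|Y_\Delta z_t|^2_{\tilde R^{-1}}+\epsilon^{-2}|\Delta|^2|\omega|^2_{\Sigma^{-1}}\le\sum_{t<N}|\nu^0_t|^2_{\tilde R^{-1}}+o(1)E .
$$
The first sum equals $(1-o(1))|z|^2_{W_\Delta}$.

Write $\Delta=|\Delta|\bar D$ with $|\bar D|=1$, and put $(\bar z,\bar\omega)=|\Delta|(z,\omega/\epsilon)$. Then $\bar z=\epsilon\hat\Lambda^N\bar\omega$ and $|\bar z|+|\bar\omega|\le C\sqrt E$. By Lemma 2, this pair is within $o(1)\sqrt E$ of a pair $(z',\omega')$ with $z'=\epsilon\Lambda^N\omega'$. For the new pair, $|\omega'|_{\Sigma^{-1}}=|z'|_{S^{-1}}$. Together with (5) and (6), this yields
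$$
x_N-\hat x_N=x^0_N+X_{\bar D}z'+o(1)\sqrt E,\qquad
|x^0_N|^2_{P^{-1}}+|z'|^2_{W_{\bar D}+S^{-1}}\le(1+o(1))E .
$$
The Cauchy–Schwarz inequality gives $|x_N-\hat x_N|^2\le(\Gamma+o(1))E$.

### A.4 Lower bound

Let $D$ and a unit eigenvector $u$ attain $\Gamma$. Put
$$
z=(W_D+S^{-1})^{-1}X_D^\top u,\qquad \omega=\epsilon^{-1}\Lambda^{-N}z,\qquad z_t=\Lambda^{t-N}z .
$$
Then
$$
u^\top X_Dz=|z|^2_{W_D}+|\omega|^2_{\Sigma^{-1}}=\Gamma-u^\top Pu,
$$
so $z$ and $\omega$ are bounded.

Let $\Sigma_N$ be the sum of the first $N$ terms of $\Sigma$. For $0\le t<N$, generate outputs by
$$
e_t=\tilde R(\Lambda^{-1-t}VK)^\top\Sigma_N^{-1}\omega,\qquad \xi_{t+1}=F_0\xi_t+Ke_t,\qquad y_t=H_0\xi_t+e_t,
$$
with $\xi_0=0$. Then $V\xi_N=z/\epsilon$ and $\sum|e_t|^2_{\tilde R^{-1}}=|\omega|^2_{\Sigma^{-1}}+o(1)$. By (3), $\epsilon\xi_t=Uz_t$ up to a sequence of norm $O(\epsilon)$.

Apply the Kalman filters of $(F_\pm,H_\pm)=(F_0,H_0)\pm\epsilon D$ to these outputs. The differences $\delta^\pm=\breve x^\pm-\xi$ satisfy
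$$
\begin{aligned}
\delta^\pm_{t+1}&=(F_\pm-K_\pm H_\pm)\delta_t^\pm\pm(D_F-K_\pm D_H)\epsilon\xi_t+(K_\pm-K)e_t,\\
\nu_t^\pm&=e_t-H_\pm\delta_t^\pm\mp D_H\epsilon\xi_t .
\end{aligned}
$$
By (1), $\delta_t^\pm=\pm X_Dz_t$ and $\nu_t^\pm=e_t\mp Y_Dz_t$, up to sequences of norm $O(\epsilon)$.

The sequence $e_t$ decays exponentially forwards from $t=0$, and $z_t$ decays exponentially backwards from $t=N$. Their cross term therefore vanishes in the limit, and
$$
\sum_t|\nu^\pm_t|^2_{\tilde R_\pm^{-1}}=|\omega|^2_{\Sigma^{-1}}+|z|^2_{W_D}+o(1).
$$
Proposition 1 supplies trajectories of the two models with these outputs, with terminal states $\breve x_N^\pm\pm Pu$, and with energies $\Gamma+o(1)$. The terminal states differ by $2\Gamma+o(1)$ in the direction $u$. Now (2) gives $\gamma_N^{\star2}\ge\Gamma-o(1)$ for the two-model set. ∎

## B Proof of Theorem 2

### B.1 Reduction of part (a)

Let $H_0$ be injective. Then
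$$
y'=R'H_0^\top R^{-1}y=x+v',\qquad |v|^2_{R^{-1}}=|v'|^2_{R'^{-1}}+|v-H_0v'|^2_{R^{-1}} .
$$
An estimator based on $y'$ can be used in the original problem. Conversely, an estimator for the original problem can be applied to $H_0y'$. The Riccati solution is unchanged, since it depends on $H_0$ and $R$ only through $H_0^\top R^{-1}H_0$.

We may therefore assume that $H_0=I$ and $R=R'$, so that $\tilde R=P+R$.

### B.2 Upper bound in part (a)

Let $\chi$ be the monic polynomial whose roots $\lambda_1,\dots,\lambda_\ell$ are those counted in $\mathfrak m_+=\mathfrak m_+(\rho)$.

*Step 1: an approximate annihilator.* We claim that every $F$ with $\|F-F_0\|\le\epsilon$ has a real monic polynomial $p_F$ of degree $\ell$ such that
$$
p_F=\chi+O(\epsilon),\qquad \epsilon\sum_{j=0}^N\|F^jp_F(F)\|=o(1). \tag{8}
$$
By Lemma 1, $F$ is similar, through $I+O(\epsilon)$, to a direct sum of blocks $F_\lambda$. Each block is within $O(\epsilon)$ of the restriction of $F_0$ to a real spectral subspace.

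Let $k$ be the number of Jordan blocks of $\lambda$ counted in $\mathfrak m_+$. If all of them are counted, let $p_\lambda$ be the characteristic polynomial of $F_\lambda$, so that $p_\lambda(F_\lambda)=0$.

Otherwise $|\lambda|<\rho^{k+1}$, and Lemma 3 gives a polynomial $p_\lambda$ with $\|p_\lambda(F_\lambda)\|\le C\epsilon^k$. Fix $\sigma\in(|\lambda|,\rho^{k+1})$. Then $\|F_\lambda^j\|\le C\sigma^j$ for small $\epsilon$, and
$$
\epsilon^{k+1}\sum_{j\le N}\sigma^j\to0 .
$$
For $\rho=1$ this holds because $\sigma<1$. For $\rho>1$ it holds because $\epsilon^{-1/N}\to\rho$. The product $p_F=\prod p_\lambda$ satisfies (8).

*Step 2: the estimator.* Fix $\theta\in(0,1)$, on which the constants may now depend. Let
$$
\tilde\chi(s)=\prod_i(s-\theta/\bar\lambda_i),
$$
which is real and stable. On the unit circle, $|s-\lambda|=|\lambda||s-1/\bar\lambda|$ and $|s-\theta a|^2\ge\theta|s-a|^2$ for $|a|\le1$. Hence $|\chi/\tilde\chi|\le\mathfrak m_+\theta^{-\ell/2}$ there.

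Consider the real monic polynomials $p$ of degree $\ell$ whose coefficients are within $\sqrt\epsilon$ of those of $\chi$. Choose one that minimizes $\|((p/\tilde\chi)(q)y)_{t<N}\|$, and call the resulting scalar time-invariant filter $B$. Its impulse response $(b_j)$ satisfies
$$
b_0=1,\qquad \|b\|^2\le\mathfrak m_+^2\theta^{-\ell}+o(1).
$$
Let $G_F$ be the strictly causal Kalman filter $y\mapsto\breve x$ of the model $F$, and write $G_0$ for the nominal one. The estimate is
$$
\hat x_N=(G_0y)_N+\big((1-B)(I-G_0)y\big)_N .
$$
It uses only $y_0,\dots,y_{N-1}$.

*Step 3: the error.* Let $\breve x$ and $\nu$ belong to the filter of the true model $F$. Substitute $(I-G_0)y=\nu+(G_F-G_0)y$. Since $B$ is scalar, it commutes with $G_F-G_0$, and so
$$
x_N-\hat x_N=(x_N-\breve x_N)+\sum_{j=1}^Nb_j\nu_{N-j}+\big((G_F-G_0)By\big)_N . \tag{9}
$$
By Proposition 1 and Cauchy–Schwarz, the sum of the first two terms has squared norm at most
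$$
\lambda_{\max}\big(P_F+(\|b\|^2-1)\tilde R_F\big)E .
$$

The filter $G_F-G_0$ is strictly causal, and its impulse response has norm $O(\epsilon)$. The last term of (9) is therefore at most $C\epsilon\|(By)_{t<N}\|$. Since $p_F$ is admissible in the minimization,
$$
\|(By)_{t<N}\|\le C\big\|(q^{-\ell}p_F(q)y)_{t<N}\big\|\le C\Big(1+\sum_{j=0}^N\|F^jp_F(F)\|\Big)\sqrt E .
$$
The second inequality is Young's inequality. Indeed, after $\ell$ bounded terms, the impulse response from $w$ to $q^{-\ell}p_F(q)x$ is $(F^jp_F(F))_{j\ge0}$.

By (8), the last term of (9) is $o(1)\sqrt E$. Thus
$$
\limsup\gamma^2\le\lambda_{\max}(\mathfrak m_+^2\theta^{-\ell}\tilde R-R).
$$
Letting $\theta\to1$ gives the upper bound.

### B.3 Lower bound in part (a)

Let $\phi_k$ be the monic factor of $\psi_k$ that collects the roots with $|\lambda|>\rho^k$, and let $\phi_1,\dots,\phi_g$ be the nonconstant ones. Then $\phi_{k+1}$ divides $\phi_k$. If $g=0$, the nominal model alone gives the bound, so assume $g\ge1$. Put $\kappa=\mathfrak m_-(\rho)^2-1$.

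*Step 1: chaining the blocks.* In a suitable real basis,
$$
F_0=\operatorname{diag}(\Omega_1,\dots,\Omega_g,\Omega_*),
$$
where $\Omega_k$ is the companion matrix of $\phi_k$ with ones on the superdiagonal. Let $\eta=c\epsilon$ with $c$ small. In this basis define:

- $f^\top$, the first coordinate functional;
- $L$, with a one in the last row of block $k$ and the first column of block $k+1$ for each $k<g$, and zeros elsewhere;
- $Z=\operatorname{diag}(I,\eta I,\dots,\eta^{g-1}I,I)$.

Let $F_1=F_0+\eta L$ and $\bar F=F_0+L$. Then $ZF_1Z^{-1}=\bar F$ and $f^\top Z^{-1}=f^\top$.

Let $\bar\Lambda$ be the restriction of $\bar F$ to the first $g$ blocks. It has ones on the superdiagonal and zeros above, so it is observable from $f^\top$. Therefore
$$
W=\sum_{j\ge1}(f^\top\bar\Lambda^{-j})^\top(f^\top\bar\Lambda^{-j})\succ0 .
$$
Taking determinants in $\bar\Lambda^\top W\bar\Lambda=W+ff^\top$ gives $f^\top W^{-1}f=\kappa$. The vector $z=W^{-1}f$, padded with zeros, thus satisfies
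$$
f^\top z=\kappa,\qquad \sum_{j\ge1}(f^\top\bar\Lambda^{-j}z)^2=\kappa . \tag{10}
$$

Decompose $z=\sum z_\lambda$ into generalized eigenvectors of $\bar\Lambda$. Let $k(\lambda)$ be the largest $k$ with $\phi_k(\lambda)=0$. Since $\bar\Lambda$ is block upper triangular, $z_\lambda$ is supported on the first $k(\lambda)$ blocks. Hence
$$
|Z^{-1}z_\lambda|\le C\eta^{1-k(\lambda)} .
$$

*Step 2: a trajectory of negligible energy.* Let $u$ be a unit vector, and put
$$
d=\tilde Ru,\qquad F_2=F_1+\eta K_1df^\top,
$$
where $K_1$ is the Kalman gain of $F_1$. Then $F_2=F_0+O(\eta)$ and $ZF_2Z^{-1}=\bar F+O(\eta)$.

Around each eigenvalue $\lambda$ of $\bar\Lambda$, fix a small disc that contains no other eigenvalue of $F_0$ and on which $|s|\ge\sigma_\lambda>\rho^{k(\lambda)}$. Integrating over the boundaries of these discs, define
$$
x_{N-j}=\sum_\lambda\frac1{2\pi i}\oint s^{-j}(sI-F_2)^{-1}Z^{-1}z_\lambda\,ds,\qquad 0\le j\le N .
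$$
This is a real solution of $x_{t+1}=F_2x_t$. The resolvent is bounded on the contours, so
$$
|x_0|\le C\eta\sum_\lambda\eta^{-k(\lambda)}\sigma_\lambda^{-N}=o(\eta).
$$

Moreover, $f^\top(sI-F_2)^{-1}Z^{-1}=f^\top(sI-ZF_2Z^{-1})^{-1}$, and $\bar F$ has the same eigenvalues as $F_0$. With $\sigma=\min\sigma_\lambda>1$, this gives
$$
f^\top x_{N-j}=f^\top\bar\Lambda^{-j}z+O(\eta\sigma^{-j}). \tag{11}
$$

Let $T=I+\eta df^\top$ and $y_t=Tx_t$ for $0\le t\le N$. Then $y$ is a disturbance-free state trajectory of the model $(TF_2T^{-1},I)$, and its energy is $o(\eta^2)$. For $c$ small, this model and $(F_1,I)$ both belong to $\mathcal F_\epsilon$.

*Step 3: the competing trajectory.* Apply the Kalman filter of $F_1$ to $y$. The difference $\delta=x-\breve x$ satisfies
$$
\delta_{t+1}=(F_1-K_1)\delta_t,\qquad \delta_0=x_0,\qquad y_t-\breve x_t=\delta_t+\eta df^\top x_t .
$$
Hence $\|\delta\|=o(\eta)$. By (10) and (11),
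$$
\eta^{-2}\sum_{t<N}|\nu_t|^2_{\tilde R_1^{-1}}\to\kappa\,u^\top\tilde Ru,\qquad
\eta^{-1}u^\top(y_N-\breve x_N)\to\kappa\,u^\top\tilde Ru .
$$

Put $\beta=u^\top(P+\kappa\tilde R)u$. Proposition 1 gives a trajectory of $(F_1,I)$ with the same outputs, with terminal state $\breve x_N-\eta Pu$, and with energy $\eta^2(\beta+o(1))$. The two terminal states differ by $\eta(\beta+o(1))$ in the direction $u$.

By (2), $\liminf\gamma^2\ge\beta$. Since $P+\kappa\tilde R=\mathfrak m_-(\rho)^2\tilde R-R$, maximizing over $u$ completes part (a).

### B.4 Part (b)

The error of the nominal filter satisfies
$$
\tilde x_{t+1}=A\tilde x_t+w_t-Kv_t+(F-F_0)x_t .
$$
For each fixed $\sigma>\operatorname{sr}(F_0)$ and small $\epsilon$, it follows that
$$
\lambda_{\max}(P)^{1/2}\le\gamma\le\lambda_{\max}(P)^{1/2}+C\epsilon\sum_{j=0}^N\sigma^j .
$$
This proves the first assertion and the upper bound in the second.

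Now suppose that $\operatorname{sr}(F_0)>\rho$, and fix $\sigma\in(1,\operatorname{sr}(F_0))$. Take a unit vector $x_N$ in a real spectral subspace belonging to an eigenvalue of maximal modulus. Continue it backwards within that subspace as a free trajectory of $F_0$. Then $|x_0|\le C\sigma^{-N}$.

Take a unit vector $h\in\ker H_0$ and put $T=I+c\epsilon\,hx_N^\top$, so that $H_0T=H_0$. The sequence $Tx_t$ is a free trajectory of $(TF_0T^{-1},H_0)\in\mathcal F_\epsilon$ with the same outputs. The two terminal states differ by $c\epsilon h$.

By (2), $\gamma\ge c'\epsilon\sigma^N$ for some constant $c'>0$. Letting $\sigma\to\operatorname{sr}(F_0)$ gives the lower bound. ∎

## C Lemmata

**Lemma 1** (Spectral splitting). *Let $M$ and $\hat M=M+O(\epsilon)$ be real square matrices. For small $\epsilon$ there is a real $T=I+O(\epsilon)$ such that $T^{-1}\hat MT$ leaves every real spectral subspace of $M$ invariant.*

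*Proof.* Take $T=\sum\hat\Pi_\lambda\Pi_\lambda$, where $\Pi_\lambda$ and $\hat\Pi_\lambda=\Pi_\lambda+O(\epsilon)$ are the Riesz projections of $M$ and $\hat M$ around $\{\lambda,\bar\lambda\}$. ∎

**Lemma 2** (Powers). *Let all eigenvalues of $\Lambda$ be unstable, and let $\hat\Lambda=\Lambda+O(\epsilon)$. If $z=\epsilon\hat\Lambda^N\omega$, there is a pair with $z'=\epsilon\Lambda^N\omega'$ and*
$$
|z-z'|+|\omega-\omega'|\le o(1)(|z|+|\omega|)
$$
*as $\epsilon\to0$, uniformly in $N$.*

*Proof.* If $N>\log^2(1/\epsilon)$, take $z'=z$. Both $\epsilon^{-1}\hat\Lambda^{-N}$ and $\epsilon^{-1}\Lambda^{-N}$ tend to zero, so $\omega$ and $\omega'$ are $o(1)|z|$.

Otherwise, take $T$ from Lemma 1, and let $\Lambda_\lambda$ and $\hat\Lambda_\lambda$ be corresponding blocks of $\Lambda$ and $T^{-1}\hat\Lambda T$. The matrices $M_t=\Lambda_\lambda^{-t}\hat\Lambda_\lambda^t$ satisfy
$$
M_{t+1}=\big(I+\Lambda_\lambda^{-t-1}(\hat\Lambda_\lambda-\Lambda_\lambda)\Lambda_\lambda^t\big)M_t .
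$$
All eigenvalues of $\Lambda_\lambda$ have the same modulus, so the factor is $I+O(\epsilon(1+t)^{2n})$. Thus $M_N=I+o(1)$, and $\hat\Lambda^N=T\Lambda^NT'$ with $T'=I+o(1)$. Take $z'=T^{-1}z$ and $\omega'=T'\omega$. ∎

**Lemma 3** (Approximate Cayley–Hamilton theorem). *Let $M$ be a real square matrix with invariant factors $\psi_1,\psi_2,\dots$, where $\psi_{j+1}$ divides $\psi_j$. Let $k\ge0$ and $\chi_k=\psi_1\cdots\psi_k$. For every real $\Delta$ with $\|\Delta\|\le1$, there is a real monic polynomial $p$ of the same degree as $\chi_k$ such that*
$$
p=\chi_k+O(\|\Delta\|),\qquad \|p(M+\Delta)\|\le C\|\Delta\|^k .
$$

*Proof.* For $k=0$ take $p=1$. Otherwise let $\Phi(s)=(sI-M)^{-1}$. By the Smith form, $\Phi$ equals $\operatorname{diag}(1/\psi_j)$ multiplied on both sides by polynomial matrices. The Cauchy–Binet formula then shows that $\chi_k$ times any minor of $\Phi$ of order at most $k$ is a polynomial.

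Expand
$$
a(s,\Delta)=\det(I-\Phi(s)\Delta)=\frac{\det(sI-M-\Delta)}{\det(sI-M)}=1+\sum_{j\ge1}a_j(s,\Delta),
$$
where $a_j$ is homogeneous of degree $j$ in $\Delta$. The coefficients of $a_j$ are linear combinations of minors of $\Phi$ of order $j$, and they vanish at $s=\infty$. Hence
$$
p(s)=\chi_k(s)\Big(1+\sum_{j=1}^ka_j(s,\Delta)\Big)
$$
is a monic polynomial in $s$ of the required degree, and $p=\chi_k+O(\|\Delta\|)$.

Jacobi's formula gives
$$
\frac{\partial a}{\partial\Delta_{ji}}=-a\,\big[(sI-M-\Delta)^{-1}\big]_{ij}.
$$
On the circle $|s|=\|M\|+2$, the difference $p-\chi_ka$ and its first derivatives in $\Delta$ are $O(\|\Delta\|^k)$. Therefore, on that circle,
$$
p(s)\big[(sI-M-\Delta)^{-1}\big]_{ij}=-\frac{\partial p(s)}{\partial\Delta_{ji}}+O(\|\Delta\|^k).
$$
Integrate around the circle and divide by $2\pi i$. The left side gives $[p(M+\Delta)]_{ij}$. The first term on the right is a polynomial in $s$, so it contributes zero. ∎
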